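# What Does Consistency Cost? Sharp Thresholds for Teaching Humans When to Defer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the onboarding method of Mozannar, Satyanarayan and Sontag, a human learns when to defer to an AI from $m$ lessons chosen out of $n$ examples. A lesson is a ball around an example, and its advice must be right on a fraction $\alpha$ of the examples inside it. We ask how much data and how many lessons this requirement costs. We answer for embeddings that are uniform on a $d$-dimensional sphere. Let $\mu$ be the frequency of the rarer optimal action. For $\alpha<\mu$, teaching becomes possible when $m\log(n/m)$ passes order $d$. For $\mu<\alpha<1$ there is an all-or-nothing transition at $4\log m\log(n/m)=a^2d$, where $a=\Phi^{-1}(\alpha)-\Phi^{-1}(\mu)$. The smallest useful pool then has size $e^{(a+o(1))\sqrt d}$. For $\alpha=1$, teaching with a vanishing fraction of the pool is possible exactly when the pool is superexponential in $d$. Each lower bound holds for every AI and every human predictor, and each is matched by a linear deferral boundary.

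## 1 Introduction

A person who works with an AI has to decide, case by case, whether to rely on it. Mozannar, Satyanarayan and Sontag [MSS22] teach this decision through exemplars. Each exemplar comes with a surrounding region and a recommended action. A hyperparameter $\alpha$ sets how often the recommendation must be right inside the region, so that each lesson makes sense on its own. For $\alpha=1$ they prove that greedy selection nearly matches the best teaching set.

That guarantee does not say whether the best teaching set is any good, and their simulations need fewer examples once the constraint is dropped. We therefore ask: *how large must the pool and the teaching set be before $\alpha$-consistent lessons can teach anything?*

We describe the data in Section 3 and the learner in Section 4. In Section 5 we find three regimes for teaching sets of size $m=o(n)$. Here $\Phi$ is the standard normal distribution function and $a=\Phi^{-1}(\alpha)-\Phi^{-1}(\mu)$.

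| Consistency | Every deferral boundary is unteachable if | A linear boundary is teachable if |
|---|---|---|
| $\alpha<\mu$ | $n=O(d)$ | $n/d\to\infty$ |
| $\mu<\alpha<1$ | $\log n\le(1-\varepsilon)a\sqrt d$ | $\log n\ge(1+\varepsilon)a\sqrt d$ |
| $\alpha=1$ | $\log n=O(d)$ | $(\log n)/d\to\infty$ |

The first two rows assume $\log n=o(d)$. For these rows we also determine the trade-off between $m$ and $n$.

The middle column applies to every boundary, however simple. A human who could learn a halfspace from about $d$ unconstrained lessons cannot learn it from polynomially many examples once each lesson must be 51% consistent.

## 2 Related Work

The learner and the constraint come from [MSS22]. Their follow-up [MLW+23] keeps the constraint but optimizes the centers and shapes of the regions. Neither paper bounds the cost of consistency in terms of dimension. Teaching by selecting a subset of a random sample is studied for parametric learners in [MNR+18].

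Perfectly consistent lessons are the balls of the class cover problem [CC04]. Gottlieb, Sharabi and Weiss [GSW23] construct planar point sets that such balls cannot compress. They also show that, for a fixed distribution with piecewise continuous labels, the associated weighted neighbor rule eventually needs only $o(n)$ prototypes. Bhattacharjee and von Luxburg [BL24] give one high-dimensional classifier whose accurate local linear explanations have exponentially small mass. These negative results concern specially built instances. Ours hold for all labelings of the sphere and have matching upper bounds.

Our tools come from work on sampling a subset of the sphere by random equators [KR11] and random caps [BÖW18, LMSY21]. Reducing an arbitrary set to a cap by rearrangement, as in our Lemma 2, is the method of Barnes, Özgür and Wu [BÖW18]. Liu, Mohanty, Schramm and Yang [LMSY21] control the fluctuations of such intersections up to logarithmic factors. Our second regime needs the exact constant. Our third needs a bound on a union of exponentially many selected caps, which we obtain by analytic continuation. The device of searching $e^{C\sqrt d}$ random vectors for a well-aligned one appears in a protocol of Raz [Raz99].

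## 3 Problem Setup

The human sees an input $Z$. The optimal action $R\in\{0,1\}$ records whether the human or the AI has the smaller expected loss. The two predictors enter only through
$$\eta(z)=\mathbb P(R=1\mid Z=z).$$

**Assumption 1 (Embedding).** $Z$ has the uniform distribution $\sigma$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. The base rate $\mu=\int\eta\,d\sigma\in(0,1)$ is fixed. Otherwise $\eta$ is an arbitrary measurable function, which may change with $d$.

We name the actions so that $\mu\le1/2$. We write
$$\operatorname{cap}(z,p)=\{x:\langle x,z\rangle>s_p\}$$
for the cap of mass $p$ around $z$. The *linear boundary* is $\eta=\mathbb I_H$, where $H=\operatorname{cap}(e_1,\mu)$.

The teacher has a pool of $n$ independent copies $(z_i,r_i)$ of $(Z,R)$. All limits are taken as $d\to\infty$, with $\alpha$ and $\mu$ fixed.

## 4 Human Mental Model

A *lesson* consists of a pool point $z_i$, its action $r_i$, and a similarity ball $\{x:K(x,z_i)>\gamma_i\}$. It is *$\alpha$-consistent* if at least a fraction $\alpha$ of the pool points in the ball have action $r_i$. Let $\mathcal D$ be the family of teaching sets made of at most $m$ such lessons with distinct centers.

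**Assumption 2 (Rejector of [MSS22]).** After learning $D\in\mathcal D$, the human acts on $x$ by a vote among the lessons whose balls contain $x$. Lesson $i$ has weight $K(x,z_i)$, and ties go to a fixed action. If no ball contains $x$, the human follows a prior rejector $g_0$. We take $K(x,z)=k(\langle x,z\rangle)$ for a fixed, positive, strictly increasing function $k$ on $[-1,1]$ with $k(1)=1$.

This includes the kernel $e^{-\|x-z\|^2}$ of [MSS22].

**Teaching objective.** Let $\operatorname{err}(D)$ be the probability that the human's action on a fresh input differs from $R$. Let $\operatorname{cov}_r(D)$ be the mass of the union of the balls with action $r$. For losses in $[0,1]$, the excess loss over the oracle rejector is at most $\operatorname{err}(D)$. The improvement over the prior is at most $\operatorname{cov}_0(D)+\operatorname{cov}_1(D)$.

- Teaching **fails** if, for every $\eta$, a human with prior $g_0\equiv0$ has $\inf_{D\in\mathcal D}\operatorname{err}(D)\ge\mu-o(1)$ with probability tending to one. This human has error $\mu$ without any teaching.
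- Teaching **succeeds** if, for the linear boundary, with probability tending to one some $D\in\mathcal D$ has $\operatorname{err}(D)=o(1)$ for every prior.

**Remarks on the assumptions.** The lower bounds allow the teacher to know $\eta$, to use any radii and to compute without limit. Bounds on coverage do not depend on the prior or the voting rule. The upper bounds also hold under the requirement of [MSS22] that each $\gamma_i$ be a similarity between two pool points. Proposition 1 below relaxes Assumption 1.

## 5 Teaching with Consistent Lessons

**Below the base rate.** We begin with the benchmark, in which the constraint costs nothing.

**Theorem 1.** *Let $\alpha<\mu$ and $m=o(n)$.*

*(a) If $m\log(n/m)=o(d)$, teaching fails.*

*(b) If $m\log(n/m)/d\to\infty$ and $\log n=o(d)$, teaching succeeds.*

**Above the base rate.** Now each lesson must be more reliable than chance. Define
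$$\Lambda(m,n)=\max_{1\le t\le m}\ \log t\,\log(n/t).$$
This equals $\log m\log(n/m)$ when $m\le\sqrt n$, and $\frac14\log^2n$ otherwise.

**Theorem 2.** *Let $\mu<\alpha<1$, $m=o(n)$ and $\log n=o(d)$. Put $a=\Phi^{-1}(\alpha)-\Phi^{-1}(\mu)$ and fix $\varepsilon\in(0,1)$.*

*(a) If $4\Lambda(m,n)\le(1-\varepsilon)a^2d$, then $\mathbb E\sup_{D\in\mathcal D}\operatorname{cov}_1(D)\to0$ uniformly in $\eta$. In particular, teaching fails.*

*(b) If $4\Lambda(m,n)\ge(1+\varepsilon)a^2d$, teaching succeeds.*

When $\mu=1/2$, part (a) applies to both actions, so every prior is left essentially unchanged. When $(1+\varepsilon)a\sqrt d\le\log n=o(d)$, the critical teaching size $m^*$ satisfies
$$\log m^*=\Big(\tfrac12+o(1)\Big)\Big(\log n-\sqrt{\log^2n-a^2d}\Big).$$

The formula has a simple interpretation. To cover the domain, a ball needs mass about $1/m$, so its points have correlation about $\sqrt{2\log m/d}$ with its center. The best $m$ centers have correlation about $\sqrt{2\log(n/m)/d}$ with $e_1$. The points of the ball are therefore shifted toward $H$ by $2\sqrt{\log m\log(n/m)/d}$ standard deviations. Consistency requires a shift of $a$.

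**Perfect consistency.** This is the `CONSISTENT-RADIUS` setting, to which the greedy guarantee of [MSS22] applies.

**Theorem 3.** *Let $\alpha=1$.*

*(a) For every $A>0$ there are $c,C>0$, depending only on $A$ and $\mu$, such that for all $\eta$ and all $m\le n\le e^{Ad}$,*
$$\mathbb E\sup_{D\in\mathcal D}\big(\operatorname{cov}_0(D)+\operatorname{cov}_1(D)\big)\le C\,(m/n)^c .$$

*(b) If $(\log n)/d\to\infty$, teaching succeeds for some $m=o(n)$.*

Even with an exponentially large pool, changing the human's behavior on a constant fraction of inputs requires teaching a constant fraction of the whole pool.

**Structured embeddings.** Real inputs also carry topics, side information and AI messages. Suppose $Z=(J,X)$, where $J$ is arbitrary and $X$ is uniform on $\mathbb S^d$ and independent of $J$. Suppose the similarity has the form $k(j,j',\langle x,x'\rangle)$ and is strictly increasing in its last argument.

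**Proposition 1.** *In this model, Theorem 2(a) holds whenever $\mathbb P(R=1\mid J)\le\mu$ almost surely, in the sense that $\mathbb E\sup_{D\in\mathcal D}\operatorname{cov}_1(D)\to0$.*

An example is a mixture of spherical Gaussians with the RBF kernel. There $J$ records the component, the projection onto the span of the means, and the norm of the remainder. So clustering does not help if it does not predict the optimal action.

**Teaching procedure.** Theorems 1(b) and 2(b) use the same construction, with different parameters. Put $E=\operatorname{cap}(e_1,q)$, and for any $x$ with $x_1=t$ define
$$G(t)=\int_{E\cap\operatorname{cap}(x,p)}K(x,z)\,d\sigma(z).$$

> **Algorithm 1.** *Input:* budget $m$, ball mass $p$, selectivity $q\ge m/n$.
> 1. Set $n_0=\lfloor m/(4q)\rfloor$ and $n_1=\lceil n_0\,G(-s_\mu)/G(s_\mu)\rceil$.
> 2. For each $i\le n_1$ with $z_i\in E$, teach action 1 on $\operatorname{cap}(z_i,p)$.
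> 3. For each $i\le n_0$ with $z_i\in-E$, teach action 0 on $\operatorname{cap}(z_i,p)$.

The first step balances the expected vote on the boundary of $H$. Appendix A proves all of the results above.

## 6 Discussion

In this model, raising $\alpha$ moves the data requirement from linear to stretched exponential to superexponential in the dimension. For $d=768$, $\mu=1/2$ and $\alpha=0.9$, the leading term $e^{a\sqrt d}$ is about $3\times10^{15}$. This figure ignores lower-order terms in the exponent.

The cost comes from asking each lesson both to be reliable and to be centered at an observed example. Two lessons centered at $\pm e_1$ would teach the linear boundary perfectly. This gives a theoretical reason to optimize the centers, as [MLW+23] do.

Our results do not conflict with the experiments of [MSS22], in which the optimal action largely follows clusters or classes. They describe the cost of teaching structure that such groups do not explain.

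Several limitations remain. The upper bounds use a teacher who knows the boundary, and we do not show that greedy selection attains them. We do not treat $\alpha=\mu$, or the trade-off for $\alpha<1$ with exponentially large pools. Finally, these are theorems about a model of the learner, and we have not tested them with people.

## Appendix A: Theoretical Results and Proofs

### A.1 Further Derivations

The letters $c,C$ denote positive constants that may change from line to line. Besides Chernoff bounds, we use the following classical facts.

- **(F1) Rearrangement [BT76].** Let $f,g\ge0$, and let $\kappa\ge0$ be bounded and nondecreasing. Then $\iint f(z)g(x)\kappa(\langle x,z\rangle)\,d\sigma\,d\sigma$ does not decrease when $f$ and $g$ are replaced by their symmetric decreasing rearrangements about $e_1$.
- **(F2) Lévy concentration.** If $\sigma(\Gamma)\ge c_0$, the points at distance more than $h$ from $\Gamma$ have mass at most $Ce^{-cdh^2}$, with $c,C$ depending only on $c_0$.
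- **(F3) Spherical means [Mül66].** Let $U$ be a coordinate of a uniform point of $\mathbb S^{d-1}$. Averaging over the points at angle $\varphi$ multiplies degree-$j$ harmonics on $\mathbb S^d$ by $\mathbb E(\cos\varphi+iU\sin\varphi)^j$.
- **(F4) Two-constants theorem for a slit disc [Ran95].** Let $F$ be holomorphic on the unit disc, with $|F|\le1$ everywhere and $|F|\le\epsilon$ on $(-1,0]$. Then $|F(r)|\le\epsilon^{1-(4/\pi)\arctan\sqrt r}$ for $0\le r<1$.
- **(F5) Projections [DF87, Jan97].** For $j\le d/2$, a $j$-dimensional projection of $\sqrt{d+1}\,Z$ is within $O(j/d)$ of a standard Gaussian in total variation. For a standard Gaussian vector $\xi$, functions of the projections $P_V\xi$ and $P_{V'}\xi$ have correlation at most $\|P_VP_{V'}\|$.

The mass of the intersection of two caps is nonincreasing in the distance between their centers. Writing the truncated kernel as a mixture of cap indicators shows that $G$ is nondecreasing. We also use $\sqrt d\,U\Rightarrow N(0,1)$ and $\sqrt d\,s_\mu\to-\Phi^{-1}(\mu)$.

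If $X$ is uniform in $\operatorname{cap}(Z,p)$ and $Y=\langle X,Z\rangle$, then
$$X_1=YZ_1+\sqrt{(1-Y^2)(1-Z_1^2)}\;U,\tag{1}$$
with $Y,Z_1,U$ independent. We write
$$T(s)=\frac{s}{\sqrt{1-s^2}},\qquad \tau(u)=\sqrt{e^{2u/d}-1}.$$

**Lemma 1.** *For $d\ge2$ and $0\le s<1$,*
$$\frac{c\,(1-s^2)^{d/2}}{1+s\sqrt d}\le\sigma(x_1>s)\le\tfrac12(1-s^2)^{d/2}.$$
*If $p=e^{-u}$ with $u\to\infty$ and $u=o(d)$, then $s_p\sim\sqrt{2u/d}$, and $Y/s_p\to1$ in probability.*

*Proof.* The density of $x_1$ is proportional to $(1-t^2)^{d/2-1}$. Substituting $1-t^2=(1-s^2)(1-r^2)$ gives
$$\int_s^1(1-t^2)^{d/2-1}dt=(1-s^2)^{d/2}\int_0^1(1-r^2)^{d/2-1}\,\frac rt\,dr.$$
Both bounds follow from $r\le t\le r+s$ and $\sigma(x_1\ge d^{-1/2})\ge c$. Applying them at $s_p$ gives its asymptotics. The upper bound at $(1+\epsilon)s_p$ gives the last claim. ∎

Define the *impurity* of a cap by
$$\operatorname{imp}(z,p)=\frac1p\int_{\operatorname{cap}(z,p)}(1-\eta)\,d\sigma.$$
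The next lemma bounds it in terms of
$$\Psi(u,v)=\mathbb P\Big(U\le s_\mu-|s_\mu|\big(e^{(u+v)/d}-1\big)-\tau(u)\tau(v)\Big),$$
which is nonincreasing in both arguments.

**Lemma 2.** *Let $\mu\in(0,1)$ be arbitrary and suppose $\int\eta\,d\sigma\le\mu$. Let $u\ge0$, $v>0$ and $w\ge1$. For all $z$ outside a set of mass at most $e^{-v}$,*
$$\operatorname{imp}(z,e^{-u})\ge(1-2e^{-w})\,\Psi(u+w,v+w).$$

*Proof.* It suffices to prove that the average impurity over any set of centers of mass $e^{-v}$ obeys this bound.

By (F1), this average does not increase if we replace the set by $E=\operatorname{cap}(e_1,e^{-v})$ and rearrange $\eta$. The function $x\mapsto\sigma(E\cap\operatorname{cap}(x,e^{-u}))$ is nondecreasing in $x_1$. Since $0\le\eta\le1$, the average also does not increase if we then replace $\eta$ by $\mathbb I_H$. It is therefore at least $\mathbb P(X_1\le s_\mu)$, where $Z$ is uniform in $E$ and $X$ is uniform in $\operatorname{cap}(Z,e^{-u})$.

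The variable $Y$ is a coordinate conditioned on an event of mass $e^{-u}$. By Lemma 1, $(1-Y^2)^{-1}\le e^{2(u+w)/d}$ except with probability $e^{-w}$. Equivalently, $|T(Y)|\le\tau(u+w)$. The same holds for $Z_1$ with $v$ in place of $u$.

By (1), the event $X_1\le s_\mu$ is
$$U\le\frac{s_\mu}{\sqrt{(1-Y^2)(1-Z_1^2)}}-T(Y)T(Z_1).$$
On the two events above, its conditional probability is at least $\Psi(u+w,v+w)$. ∎

### A.2 Proofs of the Lower Bounds

**Proof of Theorem 1(a).** The hypotheses give $m=o(d)$ and $\binom nm=e^{o(d)}$. Fix $\epsilon\in(0,1)$. Call an $m$-dimensional subspace $V$ *informative* if some $[0,1]$-valued function $\psi$ of $P_VZ$ has $\operatorname{Cov}(\eta(Z),\psi)\ge\epsilon$.

Let $V,V'$ be independent uniform subspaces. Taking $1/4$-nets of their unit spheres and applying Lemma 1 gives, for some $c_1>0$ and all large $d$,
$$\mathbb P\big(\|P_VP_{V'}\|>\epsilon^2\big)\le81^me^{-d\epsilon^4/8}\le e^{-3c_1d}.$$

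Suppose a uniform subspace were informative with probability at least $e^{-c_1d}$. Draw $N=\lceil\epsilon^{-2}\rceil$ independent subspaces, each conditioned to be informative. With probability at least $1-N^2e^{-c_1d}>0$, all pairs satisfy $\|P_VP_{V'}\|\le\epsilon^2$. By (F5), their witnesses $\psi_1,\dots,\psi_N$ then have pairwise covariances at most $\epsilon^2+o(1)$. Cauchy–Schwarz gives
$$N^2\epsilon^2\le\tfrac14\operatorname{Var}\sum_j\psi_j\le\tfrac14\big(N/4+N^2\epsilon^2\big)+o(1),$$
which is false for large $d$.

So that probability is below $e^{-c_1d}$. By a union bound, with probability tending to one no $m$ pool points span an informative subspace. With a constant prior, the human's action $\psi$ depends only on the projection of $Z$ onto such a span. Hence every $D$ satisfies
$$\operatorname{err}(D)=\mu+(1-2\mu)\,\mathbb E\psi-2\operatorname{Cov}(\eta(Z),\psi)\ge\mu-2\epsilon.\qquad∎$$

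**Proof of Theorem 2(a).** Choose $\omega\to\infty$ so slowly that $\omega\le\frac12\log(n/m)$ and $\omega\log n=o(d)$. Put $p_0=e^{-\omega}/m$. The lessons of mass below $p_0$ cover at most $e^{-\omega}$ in total.

For $p\in[p_0,1]$, write $u=\log(1/p)$ and $\ell=\log(np)$. Then $\ell\ge\omega$ and $u\ell\le\Lambda+\omega\log n$. Take $v=(1+\varepsilon)\ell$. For fixed $w$, uniformly in $p$,
$$d\,\tau(u+w)^2\,\tau(v+w)^2=(4+o(1))\frac{(u+w)(v+w)}d\le(1-\varepsilon^2)a^2+o(1).$$
Consequently
$$\Psi(u+w,v+w)\ge\Phi\big(-\Phi^{-1}(\mu)-a\sqrt{1-\varepsilon^2}\big)-o(1),$$
and the constant on the right exceeds $1-\alpha$. Fix $w$ large. Lemma 2 then gives a constant $\beta>1$ such that, for large $d$,
$$\sigma\big\{z:\operatorname{imp}(z,p)<\beta^2(1-\alpha)\big\}\le(np)^{-1-\varepsilon}\qquad\text{for all }p\in[p_0,1].\tag{2}$$

Condition on a center $z_i$ outside this exceptional set. Among the other pool points, let $N_0$ count those with action 0 in $\operatorname{cap}(z_i,p)$. Let $N$ count all those in $\operatorname{cap}(z_i,\min\{\beta p,1\})$. Both are binomial, with
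$$\mathbb EN_0\ge\beta^2(1-\alpha)(n-1)p,\qquad\mathbb EN\le\beta(n-1)p.$$
If $z_i$ is the center of an $\alpha$-consistent lesson with action 1 and mass in $[p,\beta p)$, then $N_0\le(1-\alpha)(N+1)$. By Chernoff bounds, this has probability at most $Ce^{-cnp}$.

Sum over all $n$ centers and over $p=p_0\beta^j\le1$. Since $np_0\ge e^\omega$,
$$\mathbb E\sup_D\operatorname{cov}_1(D)\le e^{-\omega}+\sum_p\beta np\,\big((np)^{-1-\varepsilon}+Ce^{-cnp}\big)=O(e^{-\varepsilon\omega}).\qquad∎$$

**Proof of Proposition 1.** Around each center $(j_0,x)$ there are nested balls of every mass. The ball of mass $p=e^{-u}$ meets the slice $J=j$ in a cap $\operatorname{cap}(x,p_j)$. Here $p_j$ does not depend on $x$, and $\mathbb Ep_J=p$.

The slices with $p_j<e^{-w}p$ carry at most a fraction $e^{-w}$ of the ball. Apply Lemma 2 to every other slice, with $v+w$ in place of $v$. By Markov's inequality, for $x$ outside a set of mass $e^{-v}$, the slices in which $x$ is exceptional carry at most a further fraction $e^{-w}$.

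For such $x$ the ball has impurity at least $(1-2e^{-w})^2\,\Psi(u+2w,v+2w)$. This gives (2) as before, now with respect to the law of $Z$. The rest of the preceding proof uses only that the balls are nested. ∎

**Proof of Theorem 3(a).** We bound $\operatorname{cov}_1$ for an arbitrary $\mu\in(0,1)$. Exchanging the actions then bounds $\operatorname{cov}_0$. Constants depend only on $A$ and $\mu$.

For $p\in[1/n,1]$, call $z_i$ *clear* if $\operatorname{cap}(z_i,p)$ contains no other pool point with action 0. Let $O_p$ be the union of the caps of mass $\min\{2p,1\}$ around the clear points. We claim that
$$\mathbb E\,\sigma(O_p)\le C(np)^{-c}.\tag{3}$$
Every perfectly consistent lesson with action 1 and mass in $[p,2p)$ lies in $O_p$. With $p_0=(mn)^{-1/2}$ we thus have
$$\operatorname{cov}_1(D)\le mp_0+\sum_{j\ge0:\,2^jp_0\le1}\sigma(O_{2^jp_0}),$$
so (3) implies the theorem.

Write $u=\log(1/p)$ and $\ell=\log(np)$. Both are at most $Ad$. We will choose small constants $\kappa,\kappa_0,\kappa_1,\kappa_2$, in that order. Since (3) is trivial for bounded $\ell$, we may then assume that $\ell$, and hence $d$, is large.

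A center at $z$ is clear with probability
$$f(z)=\big(1-p\operatorname{imp}(z,p)\big)^{n-1}.$$

*Step 1: clear centers are rare.* Let $L=\tau(u+1)\le C$. For $0<v\le2\ell$ we have $\Psi(u+1,v+1)\ge\mathbb P(U\le-s)$ for some $s\ge0$ with $s^2\le C(1+L^2v)/d$. If $L^2v\le c_1\ell$ for a small constant $c_1$, then $s^2\le\min\{1/2,\ \ell/(4d)\}$. Lemma 1 on $\mathbb S^{d-1}$ then gives $\mathbb P(U\le-s)\ge ce^{-\ell/4}/(1+\sqrt\ell)$. So for such $v$, Lemma 2 with $w=1$ gives
$$np\operatorname{imp}(z,p)\ge e^{\ell/2}\quad\text{outside a set of mass }e^{-v}.\tag{4}$$

If $L^2\le c_1/2$, take $v=2\ell$. Then $\mathbb E\sigma(O_p)\le2np\int f\,d\sigma\le4e^{-\ell}$, which proves (3).

From now on assume $L^2>c_1/2$, so that $cd\le u\le Ad$. By Lemma 1, the angular radius $\theta$ of a cap of mass $p$ lies in $[c,\pi/2-c]$.

*Step 2: clear caps contain little mass with action 0.* Define
$$M(\varphi)=n\iint f(z)\,(1-\eta(x))\,\mathbb I\{\angle(x,z)<\varphi\}\,d\sigma(z)\,d\sigma(x).$$
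With $y=p\operatorname{imp}(z,p)$, we have $M(\theta)=\int ny(1-y)^{n-1}d\sigma(z)$. The integrand is at most $\min\{1,\ ny\,e^{-ny/2}\}$. Applying (4) with $v=4\kappa\ell$, for a small $\kappa\le1/2$, gives
$$M(\theta)\le2e^{-4\kappa\ell}.\tag{5}$$

*Step 3: this remains true for slightly larger caps.* Since $\eta$ is arbitrary, we must rule out a concentration of action 0 just outside the clear caps.

Let $\nu(\varphi)\propto\sin^{d-1}\varphi$ be the density of the angle between independent uniform points. Its logarithmic derivative $(d-1)\cot\varphi$ is at least $cd$ on $(0,\theta]$ and at most $Cd$ near $\theta$. Hence $\nu(\theta)\asymp dp$, and for $|\varphi-\theta|\le c$,
$$\Big|\log\frac{n\nu(\varphi)}{d\,e^{\ell}}\Big|\le C\big(1+d|\varphi-\theta|\big).\tag{6}$$

Let $\psi(\varphi)\ge0$ be the mean of $f(z)(1-\eta(x))$ over pairs at angle $\varphi$, so that $M'=n\nu\psi$. Let $\bar\psi(\varphi)$ be the average of $\psi$ over the window $[\varphi-1/d,\varphi]$. Put $\delta_0=\kappa_0\ell/d$. For small $\kappa_0$, (5) and (6) give
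$$\bar\psi(\varphi)\le Ce^{-(1+4\kappa-C\kappa_0)\ell}\le\tfrac12e^{-(1+3\kappa)\ell}\qquad\text{on }[\theta-\delta_0,\theta].\tag{7}$$

Let $b_j$ be the inner product of the degree-$j$ harmonic components of $f$ and $1-\eta$. By Cauchy–Schwarz, $\sum_j|b_j|\le1$. So $F(\zeta)=\sum_jb_j\zeta^j$ is bounded by 1 on the closed unit disc. By (F3),
$$\psi(\varphi)=\mathbb E\,F(\cos\varphi+iU\sin\varphi).$$
By Lemma 1 there is a constant $s_*<1$ with $\mathbb P(|U|>s_*)\le e^{-3Ad}\le e^{-3\ell}$. On the event $|U|\le s_*$,
$$|\cos\theta+iU\sin\theta|^2=1-(1-U^2)\sin^2\theta\le1-c.$$
The expectation restricted to this event is therefore holomorphic in $\varphi$, and bounded by 1, on a complex disc of constant radius around $\theta$.

Let $\chi$ be the window average of this restricted expectation. Since $\delta_0\le\kappa_0A$, for small $\kappa_0$ the function $\chi$ is holomorphic and bounded by 1 on $|\varphi-\theta|<\delta_0$. At real points, $|\chi-\bar\psi|\le e^{-3\ell}$. So (7) gives $|\chi|\le e^{-(1+3\kappa)\ell}$ on $(\theta-\delta_0,\theta]$.

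Put $\delta=\kappa_1\delta_0$. For small $\kappa_1$, (F4) gives
$$\bar\psi(\varphi)\le2e^{-(1+2\kappa)\ell}\qquad\text{on }[\theta,\theta+\delta].$$
Cover this interval by at most $d\delta+1$ windows whose right endpoints lie in it. Using (5) and (6), and decreasing $\kappa_1$ if necessary,
$$M(\theta+\delta)\le2e^{-4\kappa\ell}+C(d\delta+1)\,e^{-2\kappa\ell+Cd\delta}\le e^{-\kappa\ell}.\tag{8}$$

*Step 4: clear caps miss most points of either action.* Let
$$N(x)=n\int f(z)\,\mathbb I\{\angle(x,z)<\theta+\delta\}\,d\sigma(z).$$
Inequality (8) says that $\int(1-\eta)N\,d\sigma\le e^{-\kappa\ell}$. By Markov's inequality, the set $\Gamma=\{N\le2e^{-\kappa\ell}/(1-\mu)\}$ has mass at least $(1-\mu)/2$.

Put $h=\kappa_2\sqrt{\ell/d}$. By (F2), every $x'$ outside a set of mass $Ce^{-c\kappa_2^2\ell}$ is within distance $h$ of some $x\in\Gamma$. Fix such a pair.

By (6), a cap of mass $2p$ has angular radius at most $\theta+C/d\le\theta+\delta/2$. Call $z\in\operatorname{cap}(x',2p)$ *far* if $\angle(x,z)\ge\theta+\delta$. A far point satisfies
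$$\langle z,x'-x\rangle\ge\cos(\theta+\delta/2)-\cos(\theta+\delta)\ge c_2\delta.$$
Write $x'-x=\frac12\|x-x'\|^2x'+y$, where $y\perp x'$ and $\|y\|\le h$. For small $\kappa_2$ we have $h^2\le c_2\delta$, so a far point satisfies $\langle z,y\rangle\ge c_2\delta/2$.

For uniform $z$ in the cap, the component orthogonal to $x'$ has uniform direction and length at most 1. For small $\kappa_2$, the fraction of far points is therefore at most
$$\mathbb P\Big(U\ge\frac{c_2\delta}{2h}\Big)\le\exp\big(-c\,(\kappa_0\kappa_1/\kappa_2)^2\,\ell\big)\le e^{-2\ell}.$$
It follows that
$$\mathbb P(x'\in O_p)\le n\int_{\operatorname{cap}(x',2p)}f\,d\sigma\le N(x)+2np\,e^{-2\ell}\le Ce^{-\kappa\ell}.$$
Integrating over $x'$ proves (3). ∎

### A.3 Proofs of the Upper Bounds

In this subsection $\eta=\mathbb I_H$ and $s_\mu\ge0$.

**Rounding the radii.** To meet the radius requirement of [MSS22], enlarge each open cap until its boundary reaches a pool point. The pool points inside do not change. Given the center, the expected added mass is at most $1/n$. Each construction below picks its candidate centers by their own index and position only. So the total added mass has expectation at most $m/n=o(1)$, and we ignore rounding from here on.

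**Size of Algorithm 1.** Since $G$ is nondecreasing, $n_1\le n_0$. The expected number of lessons is thus at most $m/2$. In both applications $m\to\infty$, so the budget is met with probability tending to one. Also $q\to0$, so $E\subset H$ and $-E\subset H^c$. Each lesson therefore carries the true action of its center.

**Lemma 3.** *Fix $\delta>0$. Suppose that, for some $\gamma\in(0,1]$,*
$$G(t+\delta/\sqrt d)\ge(1+\gamma)\,G(t)>0\qquad\text{at }t=\pm s_\mu.$$
*Put $W=n_0G(-s_\mu)$. For large $d$, Algorithm 1 satisfies*
$$\mathbb E\sup_{g_0}\operatorname{err}(D)\le\delta+\frac{32}{\gamma^2W}.$$

*Proof.* We may assume $\gamma W\ge2$, since otherwise the bound is trivial. The band $|x_1-s_\mu|<\delta/\sqrt d$ has mass at most $\delta$ for large $d$. Fix $x$ outside it.

The expected votes for actions 1 and 0 are $n_1G(x_1)$ and $n_0G(-x_1)$. Since $W\le n_1G(s_\mu)\le W+1$, the correct action has expected vote $B\ge(1+\gamma)W$. The other action has expected vote at most $W+1\le(1+\gamma/2)W$. The expected margin is thus at least $\gamma B/4$.

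The margin is a sum of independent terms in $[-1,1]$ whose absolute values have total mean at most $2B$. Its variance is therefore at most $2B$. By Chebyshev's inequality, it is nonpositive with probability at most $32/(\gamma^2W)$. A positive margin gives the correct action under every prior. ∎

**Proof of Theorem 1(b).** Take $p=1/2$ and $q=m/n$. The hypotheses force $m\to\infty$.

By symmetry, a hemisphere whose center has $z_1=0$ has a fraction $\mu$ of its mass in $H$. By monotonicity, each lesson is therefore right on a fraction at least $\mu>\alpha$ of its mass. By Chernoff and union bounds, all lessons are $\alpha$-consistent except with probability $Cne^{-cn}$.

Let $Z$ be uniform in $E$. Splitting $k(s)=k(0)+(k(s)-k(0))$ for $s>0$ gives
$$G(t)=k(0)\,q\;\mathbb P\big(U<T(t)T(Z_1)\big)+G_1(t),$$
where $G_1$ is nonnegative and nondecreasing. By Lemma 1, $Z_1\ge s_q\sim\sqrt{2\log(n/m)/d}$, and $Z_1\to0$ in probability.

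For $t=O(d^{-1/2})$ the displayed probability tends to $1/2$, so $W\ge cm$. The density of $U$ is at least $c\sqrt d$ within $O(d^{-1/2})$ of zero. Increasing $t$ by $\delta/\sqrt d$, for $\delta\le1$, therefore raises the displayed probability by at least $c\delta s_q$.

Since $G\le q$, Lemma 3 applies with $\gamma=c\delta s_q$. Then
$$\gamma^2W\ge c\,\delta^2\,\frac{m\log(n/m)}d\to\infty.$$
As $\delta$ is arbitrary, the expected error tends to zero. ∎

**Proof of Theorem 2(b).** If $m>\sqrt n$, replace $m$ by $\lfloor\sqrt n\rfloor$. This changes $\Lambda$ by a factor $1+o(1)$. Put $b=a\sqrt{1+\varepsilon/2}$, and choose $\rho$ so that
$$u=\rho\log m,\qquad v=\rho\log(n/m),\qquad4uv=b^2d.$$
The hypothesis gives $\rho\le1-c$. Since $u,v\le\log n=o(d)$ and $uv\asymp d$, both $u$ and $v$ tend to infinity. Take $p=e^{-u}$ and $q=e^{-v}$. Then $q\ge m/n$, $mp\to\infty$ and $np\ge\sqrt n$.

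*Consistency.* Let $X$ be uniform in $\operatorname{cap}(z,p)$, where $z_1=s_q$. By (1) and Lemma 1, $\sqrt d\,X_1\Rightarrow N(b,1)$. Hence
$$\mathbb P(X\in H)\to\Phi\big(\Phi^{-1}(\mu)+b\big)>\alpha.$$
Every center in $E$ does at least as well. For centers in $-E$, the corresponding limit is $\Phi(\Phi^{-1}(1-\mu)+b)$, which is no smaller. By Chernoff and union bounds, all lessons are $\alpha$-consistent except with probability $Cne^{-cnp}\to0$.

*Accuracy.* The probability measure with density $G(x_1)/\int G\,d\sigma$ is the law of $X$ in (1), where $Z$ is uniform in $E$ and the law of $Y$ is reweighted by $k$. The weights lie in $[k(-1),1]$, so we still have $Y/s_p\to1$ in probability. Under this measure, therefore, $\sqrt d\,X_1\Rightarrow N(b,1)$. Under $\sigma$ the limit is $N(0,1)$.

It follows that the $\sigma$-average of the density over any fixed interval of values of $\sqrt d\,x_1$ converges to the Gaussian average of $e^{b\xi-b^2/2}$ over that interval. Since $G$ is monotone, its value at a point lies between its averages over short intervals on either side. Thus
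$$\frac{G(\xi_d/\sqrt d)}{\int G\,d\sigma}\to e^{b\xi-b^2/2}\qquad\text{whenever }\xi_d\to\xi.$$

Lemma 3 therefore applies with a constant $\gamma=\gamma(\delta)>0$. Moreover $\int G\,d\sigma\ge k(-1)\,pq$, so $W\ge c\,mp\to\infty$. As $\delta$ is arbitrary, the expected error tends to zero. ∎

**Proof of Theorem 3(b).** Fix $\lambda>1$, and put $p=\lambda/n$ and $m=\lceil n/\sqrt\lambda\rceil$. Give each of the first $m$ pool points a cap of mass $p$. Discard the lessons that are not perfectly consistent.

Since $(\log n)/d\to\infty$, Lemma 1 gives $s_p\to1$. Let $Z$ be uniform on the sphere and $X$ uniform in $\operatorname{cap}(Z,p)$. By (1), $\sqrt d\,(X_1-Z_1)\to0$ in probability. So the probability $\epsilon_d$ that $X$ and $Z$ have different optimal actions tends to zero.

Whatever the prior, the human can err only on the following sets.

- Points in none of the $m$ caps. Their expected mass is $(1-p)^m\le e^{-\sqrt\lambda}$.
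- Points in a cap whose action is wrong for them. Their expected mass is at most $mp\,\epsilon_d\to0$.
- Points in a discarded cap. Each cap is discarded with probability at most $np\,\epsilon_d$, so their expected mass is at most $mp\cdot np\,\epsilon_d\to0$.

Letting $\lambda\to\infty$ sufficiently slowly gives $m=o(n)$ and vanishing error. ∎
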